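# A short proof of the spectral representation theorem for a flow-transported RKHS family

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the spectral representation theorem of Dufée, Hug, Mémin and Tissot for a family of reproducing kernel Hilbert spaces (RKHS) transported by a flow. Their evolution operator is built from a global kernel whose time factor is an even function. One differentiation shows that this operator is zero, and every assertion of the theorem follows. The existence of the global kernel is part of the original setting, although the statement does not repeat it. It cannot be dropped: the conclusion then fails for a harmonic oscillator with a Gaussian kernel. A second short argument gives the same representation, with eigenvalues that need not vanish, for a class of flow-invariant kernels.

## 1. Introduction

Ensemble methods forecast a nonlinear system through linear combinations of simulated trajectories. To analyze this practice, Dufée, Hug, Mémin and Tissot [1] transport a kernel along the flow and obtain one RKHS at each time. Their main result [1, Theorem 1] states that differentiation along the flow is diagonal in an orthonormal basis of each space. The eigenvalues are imaginary and independent of time, and the bases are related by an exponential law.

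The proof in [1] places all these spaces in one global RKHS. It then uses Mercer expansions of derivatives, Stone's theorem, the Lions–Lax–Milgram theorem for an auxiliary operator, the spectral theorem for its compact inverse, and several commutation lemmas. We know of no other proof.

Related results are known for a fixed kernel. Das and Giannakis obtain Koopman eigenfunctions from the finite-dimensional eigenspaces of a compact kernel operator that commutes with the dynamics [2]. They also describe the transport of an RKHS by a flow [3, Corollary 10]. Boullé, Colbrook and Conradie characterize unitary Koopman operators on an RKHS, and show that for the Gaussian kernel the dynamics must be an isometry [4, Theorem 5.1 and Corollary 5.2]. Criteria for invariance, compactness and self-adjointness are collected in [5].

In this study we compute the evolution operator of [1] directly. It vanishes, and this proves the whole theorem from the definitions, with no spectral theory and no lemma of [1]. Since this also shows that the theorem is degenerate, we add a version that allows nonzero eigenvalues. That version uses the commutation idea of [2], in the algebraic form of the simultaneous singular value decomposition of Eckart and Young [6].

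Sections 2 and 3 fix the setting. Section 4 states and proves the theorem, examines its hypotheses, and gives the version with nonzero eigenvalues. Section 5 contains the counterexample. A routine lemma, not needed for the main theorem, is proved in Appendix A.

## 2. Reproducing kernel Hilbert spaces

Let $E$ be a compact metric space and $k:E\times E\to\mathbb C$ a continuous Hermitian positive definite kernel. By the Moore–Aronszajn theorem [7], there is a unique Hilbert space $\mathcal H$ of functions on $E$ that contains the feature maps $k(\cdot,x)$ and satisfies
$$f(x)=\langle f,k(\cdot,x)\rangle_{\mathcal H}.$$
Inner products are linear in their first argument. The feature maps span a dense subspace, and norm convergence implies uniform convergence. The space is separable, since $x\mapsto k(\cdot,x)$ is continuous.

For a finite Borel measure $\nu$ on $E$, let $j:\mathcal H\to L^2(E,\nu)$ send a function to its class. For any orthonormal basis $(e_n)$ of $\mathcal H$,
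$$\sum_n\|je_n\|^2=\int_E k(x,x)\,\nu(\mathrm dx)<\infty,$$
so $j$ is compact.

## 3. Dynamical systems and the RKHS family

We work in the setting of [1]. The phase space $\Omega$ is a compact differentiable manifold. A $C^1$ vector field $\mathcal M$ generates an invertible flow $(\Phi_t)_{t\in\mathbb R}$ on $\Omega$, which preserves a finite measure $\nu$. The set of initial conditions $\Omega_0\subset\Omega$ is infinite and compact, and is the closure of its interior in $\Omega$. The sets $\Omega_t=\Phi_t(\Omega_0)$, $t\ge0$, cover $\Omega$.

The initial kernel $k_0$ on $\Omega_0$ has an infinite-dimensional RKHS $\mathcal H_0$. It is of class $C^{(1,1)}$: the kernel, its first derivatives in each variable and its mixed derivatives are continuous up to the boundary.

**Definition 1 (RKHS family).** For $t\ge0$, $\mathcal H_t$ is the RKHS on $\Omega_t$ with kernel
$$k_t(\Phi_tx,\Phi_ty)=k_0(x,y),\qquad x,y\in\Omega_0 .$$

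Composition with $\Phi_{-t}$ sends $k_0(\cdot,y)$ to $k_t(\cdot,\Phi_ty)$ and preserves the inner products of feature maps. Hence
$$f\longmapsto f\circ\Phi_{-t}\quad\text{is unitary from }\mathcal H_0\text{ onto }\mathcal H_t. \tag{1}$$

The setting of [1] also includes a kernel on the whole phase space [1, Eqs. (9)–(10)].

**Definition 2 (Global kernel).** Let $\varphi$ be a real, even, twice differentiable positive definite function with $\varphi(0)=1$. The global kernel is the function $k$ on $\Omega\times\Omega$ such that
$$k(\Phi_rx,\Phi_sy)=k_0(x,y)\,\varphi(r-s),\qquad x,y\in\Omega_0,\quad r,s\ge0. \tag{2}$$

For $k$ to exist, the right-hand side must not depend on how the two points are written. In [1, Section 3] this is ensured by assuming that each point of $\Omega$ equals $\Phi_tx$ for exactly one pair $(x,t)\in\Omega_0\times\mathbb R_+$. We assume only the weaker condition that a function $k$ satisfying (2) exists.

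## 4. Evolution operator in the RKHS family

Write $D=\partial_{\mathcal M(\cdot)}$ for the derivative along the flow,
$$Df(X)=\frac{\mathrm d}{\mathrm dh}f(\Phi_hX)\Big|_{h=0}.$$
For a function on $\Omega_t$, it is computed at interior points and extended to the boundary by continuity. The evolution operator $A_{U,t}:\mathcal H_t\to L^2(\Omega_t,\nu)$ of [1, Eq. (7)] is the continuous linear operator with
$$A_{U,t}\,k_t(\cdot,Y)=D\,k_t(\cdot,Y),\qquad Y\in\Omega_t. \tag{3}$$
It is also described in [1] through the generator $A_U$ of the Koopman group $U_hf=f\circ\Phi_h$ on $L^2(\Omega,\nu)$:
$$A_{U,t}\,k_t(\cdot,Y)=\bigl(A_U\,k(\cdot,Y)\bigr)\big|_{\Omega_t}. \tag{4}$$
The proof below covers both descriptions.

**Definition 3 (Spectral representation).** The family $(\mathcal H_t)_{t\ge0}$ has a *spectral representation* if there are numbers $\lambda_\ell\in i\mathbb R$, independent of time, and orthonormal bases $(\psi^t_\ell)_\ell$ of the spaces $\mathcal H_t$, such that for all $t\ge0$ and $x\in\Omega_0$
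$$A_{U,t}\psi_\ell^t=\lambda_\ell\,j\psi_\ell^t,\qquad \psi_\ell^t(\Phi_tx)=e^{t\lambda_\ell}\psi_\ell^0(x). \tag{5}$$

This is the full conclusion of [1, Theorem 1].

**Theorem 1 (Spectral representation of the RKHS family).** *In the setting of Section 3, with the global kernel (2), the family $(\mathcal H_t)_{t\ge0}$ has a spectral representation. More precisely, $A_{U,t}=0$ for all $t\ge0$, and any orthonormal basis of $\mathcal H_0$ can be taken as $(\psi^0_\ell)_\ell$, with $\lambda_\ell=0$.*

### 4.1. Proof of Theorem 1

Fix $t\ge0$, and let $X=\Phi_tx$ and $Y=\Phi_ty$ be points of $\Omega_t$. By (2), for all $h\ge0$,
$$k(\Phi_hX,Y)=k_0(x,y)\,\varphi(h)=\varphi(h)\,k_t(X,Y).$$
In particular $k=k_t$ on $\Omega_t\times\Omega_t$. Since $\varphi$ is even, $\varphi'(0)=0$, so
$$\frac{k(\Phi_hX,Y)-k(X,Y)}{h}=\frac{\varphi(h)-1}{h}\,k_t(X,Y)\longrightarrow0\qquad(h\to0^+),$$
uniformly in $X\in\Omega_t$. Thus the right-hand side of (4) is zero. So is that of (3), first at interior points and then on all of $\Omega_t$ by continuity. The feature maps span a dense subspace, hence $A_{U,t}=0$.

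Let $(\psi_\ell^0)_\ell$ be any orthonormal basis of $\mathcal H_0$, and set $\psi_\ell^t=\psi_\ell^0\circ\Phi_{-t}$. By (1), this is an orthonormal basis of $\mathcal H_t$. Both identities in (5) hold with $\lambda_\ell=0$. $\square$

### 4.2. Scope of the global kernel assumption

**Remark 1 (Uniqueness of reaching times).** The uniqueness assumption of [1] formally implies ours, but it is never satisfied. Take $x\in\Omega_0$. Since the sets $\Omega_s$ cover $\Omega$, we have $\Phi_{-1}x=\Phi_sy$ for some $y\in\Omega_0$ and $s\ge0$. Then $x=\Phi_0x=\Phi_{s+1}y$ is reached at two different times.

Our weaker assumption can be satisfied, so Theorem 1 is not vacuous. With $\mathbb T=\mathbb R/2\pi\mathbb Z$, take Lebesgue measure on $\Omega=\mathbb T^2$ and
$$\Phi_t(\theta,\eta)=(\theta+t,\eta),\qquad \Omega_0=[0,1]\times\mathbb T,\qquad k_0=e^{\cos(\eta-\eta')},\qquad \varphi\equiv1 .$$

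The constant time factor in this example is unavoidable.

**Proposition 1 (Rigidity of the global kernel).** *If a function $k$ satisfies (2), then $\varphi\equiv1$. Hence $k$ is constant along orbits in each variable.*

*Proof.* The kernel $k_0$ is continuous and nonzero, so some interior point $x$ of $\Omega_0$ has $k_0(x,x)>0$. For small $h\ge0$, the point $y=\Phi_hx$ lies in $\Omega_0$. Compute $k(\Phi_rx,y)$ from (2), writing $y$ first as $\Phi_hx$ and then as $\Phi_0y$:
$$k_0(x,x)\,\varphi(r-h)=k_0(x,y)\,\varphi(r),\qquad r\ge0 .$$
Taking $r=0$ gives $k_0(x,y)=k_0(x,x)\varphi(h)$, and therefore $\varphi(r-h)=\varphi(h)\varphi(r)$. Differentiating at $h=0^+$ gives $\varphi'(r)=0$ for all $r\ge0$. As $\varphi$ is even and $\varphi(0)=1$, we get $\varphi\equiv1$. $\square$

**Remark 2 (Global eigenfunctions).** By Proposition 1, each feature map of $k_0$ extends to a flow-invariant function on $\Omega$. Passing to uniform limits, so does each $f\in\mathcal H_0$. For fixed $\ell$, all the functions $\psi^t_\ell$ of Theorem 1 are restrictions of this extension of $\psi^0_\ell$, which $A_U$ annihilates. This recovers the interpretation of the $\psi^t_\ell$ as restrictions of global eigenfunctions given in [1].

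### 4.3. Spectral representation for flow-invariant kernels

We now drop the assumption that the global kernel (2) exists, and define $A_{U,t}$ by (3). Write $A=A_{U,0}$, and let $D_1$ and $D_2$ denote $D$ acting on the first and second variable of a kernel. By Lemma 1 (Appendix A), $A$ is bounded, and the invariance condition
$$(D_1+D_2)k_0=0\qquad \nu\otimes\nu\text{-almost everywhere on }\Omega_0\times\Omega_0 \tag{6}$$
is equivalent to $Aj^*+jA^*=0$.

**Theorem 2 (Invariance criterion).**

*(a) If the family has a spectral representation, then (6) holds.*

*(b) Suppose that (6) holds, that $j$ is injective, and that $A$ is skew-symmetric, meaning $j^*A+A^*j=0$. Then the family has a spectral representation.*

*(c) If $\Omega_0=\Omega$, then $A$ is skew-symmetric.*

In particular, when $\Omega_0=\Omega$ and $j$ is injective, condition (6) is necessary and sufficient.

*Proof.* (a) Let $g\in L^2(\Omega_0,\nu)$. Expanding $j^*g$ and $A^*g$ in the basis $(\psi^0_\ell)_\ell$ gives
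$$(Aj^*+jA^*)g=\sum_\ell(\lambda_\ell+\overline{\lambda_\ell})\,\langle g,j\psi^0_\ell\rangle\,j\psi^0_\ell=0 .$$

(b) The operator $T=j^*j$ is compact, positive and injective, and $B=j^*A$ is bounded and skew-adjoint. The hypotheses give
$$AT=(Aj^*)j=-jA^*j=jB. \tag{7}$$
Applying $j^*$ to (7) yields $BT=TB$.

By the spectral theorem for compact self-adjoint operators, $\mathcal H_0$ is the orthogonal sum of the finite-dimensional eigenspaces of $T$. The operator $B$ preserves each of them and acts there as a skew-Hermitian matrix. So $\mathcal H_0$ has an orthonormal basis $(\psi_\ell)_\ell$ with
$$T\psi_\ell=\mu_\ell\psi_\ell,\qquad B\psi_\ell=\beta_\ell\psi_\ell,\qquad \mu_\ell>0,\quad\beta_\ell\in i\mathbb R .$$
By (7), $A\psi_\ell=\lambda_\ell\,j\psi_\ell$ with $\lambda_\ell=\beta_\ell/\mu_\ell\in i\mathbb R$.

Set $\psi_\ell^t=e^{t\lambda_\ell}\,\psi_\ell\circ\Phi_{-t}$. By (1), this is an orthonormal basis of $\mathcal H_t$. Composition with $\Phi_{-t}$ commutes with $D$, and $\Phi_{-t}$ preserves $\nu$. Hence $A_{U,t}(f\circ\Phi_{-t})=(Af)\circ\Phi_{-t}$ for $f\in\mathcal H_0$, and (5) follows.

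(c) For $f,g\in\mathcal H_0$, the integral $\int_\Omega(f\bar g)\circ\Phi_h\,\mathrm d\nu$ does not depend on $h$. The functions $f$, $g$, $Df$ and $Dg$ are bounded (Lemma 1), so we may differentiate under the integral at $h=0$. This gives $\langle Af,jg\rangle+\langle jf,Ag\rangle=0$. $\square$

When $\Omega_0\ne\Omega$, one can also diagonalize on $\Omega$ and then restrict, which is the strategy of [1].

**Corollary 1 (Restriction of an invariant kernel).** *Let $\kappa$ be a $C^{(1,1)}$ kernel on $\Omega$, with RKHS $\mathcal K$, such that $\kappa(\Phi_tX,\Phi_tY)=\kappa(X,Y)$ for all $t,X,Y$. Suppose that no nonzero function of $\mathcal K$ vanishes $\nu$-almost everywhere on $\Omega_0$. Then the family defined by $k_0=\kappa|_{\Omega_0\times\Omega_0}$ has a spectral representation. Its bases are the restrictions to $\Omega_t$ of one orthonormal basis of $\mathcal K$ made of Koopman eigenfunctions.*

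*Proof.* Apply Theorem 2(b) and (c) with $(\Omega,\kappa)$ in place of $(\Omega_0,k_0)$. We obtain an orthonormal basis $(\psi_\ell)_\ell$ of $\mathcal K$ and numbers $\lambda_\ell\in i\mathbb R$ with $D\psi_\ell=\lambda_\ell\psi_\ell$ almost everywhere. By continuity, this equation holds on the support of $\nu$, which is an invariant set.

Integrating along orbits shows that $\psi_\ell\circ\Phi_t-e^{t\lambda_\ell}\psi_\ell$ vanishes on that support. This function belongs to $\mathcal K$, by (1) and the invariance of $\kappa$. It is therefore zero.

By hypothesis, the functions $\kappa(\cdot,y)$ with $y\in\Omega_0$ have trivial orthogonal complement in $\mathcal K$. Restriction to $\Omega_0$ sends them to the feature maps of $k_0$ and preserves their inner products, so it is unitary from $\mathcal K$ onto $\mathcal H_0$. By (1), the functions
$$\psi^t_\ell=\psi_\ell|_{\Omega_t}=e^{t\lambda_\ell}\,(\psi_\ell|_{\Omega_0})\circ\Phi_{-t}$$
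form an orthonormal basis of $\mathcal H_t$, and they satisfy (5). $\square$

## 5. Application to the Gaussian kernel

For $a>0$, consider the harmonic oscillator $\mathcal M(u,v)=(-av,u/a)$ on the ellipse
$$\Omega=\{X(\theta)=(a\cos\theta,\sin\theta):\theta\in\mathbb T\}.$$
To match the function-space setting of [1], points of $\mathbb R^2$ may be viewed as constant vector fields on a spatial domain of unit volume. The flow is $\theta\mapsto\theta+t$, and it preserves $\nu=\mathrm d\theta$.

Let $\Omega_0$ be a closed arc of positive length, or all of $\Omega$, and take $k_0(X,Y)=e^{-|X-Y|^2}$. The sets $\Omega_t$ cover $\Omega$. The kernel is smooth and strictly positive definite, so $\mathcal H_0$ is infinite dimensional, and $j$ is injective because $\nu$ has full support. All the conditions on $\Omega$, $\Phi_t$, $\nu$, $\Omega_0$ and $k_0$ listed in the statement of [1, Theorem 1] are met.

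**Proposition 2 (Gaussian kernel on an ellipse).** *With $A_{U,t}$ defined by (3), this family has a spectral representation if and only if $a=1$.*

*Proof.* The sum-to-product formulas give
$$|X(\theta)-X(\theta')|^2=4\sin^2\frac{\theta-\theta'}2\,\Bigl(1+(a^2-1)\sin^2\frac{\theta+\theta'}2\Bigr).$$
Since $D_1+D_2=\partial_\theta+\partial_{\theta'}$, we obtain
$$(D_1+D_2)k_0=-4(a^2-1)\,\sin^2\frac{\theta-\theta'}2\,\sin(\theta+\theta')\;k_0 .$$
For $a\ne1$ this is nonzero almost everywhere, and Theorem 2(a) rules out a spectral representation.

For $a=1$, the Gaussian kernel on $\Omega$ is invariant and equals
$$e^{-2+2\cos(\theta-\theta')}=\sum_{m\in\mathbb Z}c_m\,e^{im(\theta-\theta')},\qquad c_m=e^{-2}\sum_{n\ge0}\frac1{n!\,(n+|m|)!}.$$
Its RKHS has the orthonormal basis $(\sqrt{c_m}\,e^{im\theta})_{m\in\mathbb Z}$. As $0<c_m\le1/|m|!$, all its elements are real analytic, so none but zero vanishes on an arc. Corollary 1 applies, and the eigenvalues are $im$, $m\in\mathbb Z$. $\square$

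The case $a\ne1$ shows that [1, Theorem 1] is false if it is read apart from the global kernel (2). Selecting one reaching time for each point does not repair it, because the operator (3) is unaffected by that selection.

## 6. Concluding remarks

Within its own construction, the spectral representation theorem of [1] holds in full and follows from $\varphi'(0)=0$. The operator it diagonalizes is zero, so it provides no nonzero Koopman frequencies. Outside that construction, the representation requires the invariance condition (6), which an arbitrary kernel need not satisfy. Theorem 2 and Corollary 1 give conditions under which it holds with nonzero frequencies allowed. These results concern the exact theorem only, and do not assess the numerical performance of the ensemble methods of [1].

## Appendix A. Derivatives along the flow

The derivative bound below is standard (see [8]). We include a proof for completeness.

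**Lemma 1 (Boundedness and kernel of the evolution operator).** *The derivative $D$ is a bounded operator from $\mathcal H_0$ to $C(\Omega_0)$. Moreover, $Aj^*+jA^*$ is the integral operator on $L^2(\Omega_0,\nu)$ with kernel $(D_1+D_2)k_0$. In particular, it vanishes if and only if (6) holds.*

*Proof.* Let $C^2=\sup|D_1D_2k_0|$. For an interior point $x$ and small $|h|$, the reproducing property gives
$$\|k_0(\cdot,\Phi_hx)-k_0(\cdot,x)\|_{\mathcal H_0}^2=\int_0^h\!\!\int_0^hD_1D_2k_0(\Phi_rx,\Phi_sx)\,\mathrm dr\,\mathrm ds\le C^2h^2 .$$
Hence $|f(\Phi_hx)-f(x)|\le C|h|\,\|f\|_{\mathcal H_0}$. If $f$ is a finite combination of feature maps, then $Df$ is continuous, and so $\sup_{\Omega_0}|Df|\le C\|f\|_{\mathcal H_0}$.

A general $f\in\mathcal H_0$ is a limit of such combinations $f_n$, and both $f_n$ and $Df_n$ converge uniformly. Thus $f$ is differentiable along orbit segments in the interior, $Df=\lim Df_n$, and the same bound holds.

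For $g\in L^2(\Omega_0,\nu)$, the reproducing property gives
$$j^*g=\int_{\Omega_0}g(y)\,k_0(\cdot,y)\,\nu(\mathrm dy),$$
as a Bochner integral in $\mathcal H_0$. Applying the bounded functional $f\mapsto Df(x)$ shows that $Aj^*$ has integral kernel $D_1k_0(x,y)$. Its adjoint $jA^*$ therefore has kernel $\overline{(D_1k_0)(y,x)}=D_2k_0(x,y)$. Finally, an integral operator with a square integrable kernel is zero exactly when that kernel vanishes almost everywhere. $\square$
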